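\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{example}{Example}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On KL separation for Gaussian graphical models: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jog and Loh that a Gaussian model whose graph omits a true edge stays a constant distance from the truth in KL divergence. The proof uses only the Cholesky factorization and the inequality $x-1\ge\log x$. Once the omitted edge is listed first, the hypothesis becomes a linear equation in two entries of a triangular matrix, and their ratio gives the sharp constant. The same computation identifies the unique case of equality and treats several edges omitted at one node.
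\end{abstract}

\section{Introduction}

Gaussian graphical models describe the dependence among many variables through the zero pattern of an inverse covariance matrix~\cite{Dem72,Lau96}. In high dimensions, a common practice is to select a graph and then fit the parameters that it allows (see, e.g.,~\cite{ZhoEtal11}). An edge lost in the first stage cannot be restored in the second, so it is useful to know what the loss costs.

Jog and Loh~\cite{JogLoh15} answered this question. Their main result~\cite[Theorem~2]{JogLoh15} bounds the Kullback-Leibler (KL) divergence from below by a positive constant that depends only on the true distribution. Their proof has two parts. The first reads the missing edge as a conditional independence and decomposes the divergence to isolate a conditional mutual information. The second evaluates that information through three conditional entropies and three Schur complements. In this paper, we replace both parts by one line of inequalities and a $2\times2$ computation, with the same hypotheses and the same constant.

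The bound can also be extracted from the classical theory of covariance selection, where its sample version is the deviance for excluding one edge from the complete graph~\cite{Whi90,Lau96}. We know of two short routes of this kind. One alters a single covariance, as in Wermuth and Scheidt~\cite{WerSch77}. It must then check that the new matrix is positive definite, compute the determinant of a rank-two update, and invoke nonnegativity of the divergence. The other applies the chain rule to the regression of one endpoint on the remaining variables. It needs the Gaussian conditional laws, an optimization over the regression parameters, and block inversion for two residual variances. Both routes take $KL\ge0$ as an input. Our whole argument is a direct proof of $KL\ge0$ in which one more matrix entry is retained.

The tools we use are not new. Writing this loss in terms of triangular factors goes back to James and Stein~\cite{JamSte61}, and the relation between zeros of an inverse covariance matrix and zeros of its triangular factor is classical~\cite{Wer80}. The closest work in method is that of Sch\"afer et al.~\cite[Theorem~2.1]{SchEtal21}, who minimize the divergence, column by column, over Cholesky factors with a prescribed sparsity pattern, recovering formulas of Vecchia, Kaporin, and Kolotilina and Yeremin. One could deduce the bound from their theorem by evaluating the optimum, as in~\cite{HuaEtal23}, and converting the resulting inverses of covariance submatrices into entries of the true inverse covariance matrix. Our contribution is to observe that the optimization and the conversion both disappear if we list the missing edge first and divide one Cholesky factor by the other.

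Section~\ref{SecBackground} fixes the setting and records the standard facts we need. Section~\ref{SecMain} states the theorem and its consequences, Section~\ref{SecExt} considers several missing edges, and Section~\ref{SecDisc} concludes. Complete proofs appear in the appendices; the proof of the main theorem is Appendix~\ref{AppMain}.

\noindent\textbf{Notation:} A matrix $A$ has entries $A(i,j)$ and determinant $|A|$, and $A_S$ is its principal submatrix on an index set $S$. For symmetric $A$, the set $\supp(A)$ consists of the pairs $i\le j$ with $A(i,j)\ne0$, and $A\succ0$ means that $A$ is positive definite. The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $e_k$, and logarithms are natural.

\section{Background and problem setup}
\label{SecBackground}

For a $p\times p$ matrix $\Theta\succ0$, let $q_\Theta$ be the density of $N(0,\Theta^{-1})$. Its graph joins two distinct nodes $i$ and $j$ when $\Theta(i,j)\neq0$. Throughout, $\Theta^*$ is the true matrix and $\Theta$ is a candidate. Up to a constant depending only on $p$, we have $2\log q_\Theta(x)=\log|\Theta|-x^T\Theta x$. Taking the expectation of $\log(q_{\Theta^*}/q_\Theta)$ under $q_{\Theta^*}$ therefore gives the usual formula
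\begin{equation}
\label{EqnKL}
2KL(q_{\Theta^*}\|q_\Theta)=\tr(\Theta^{*-1}\Theta)-p-\log|\Theta^{*-1}\Theta|.
\end{equation}

We will use the Cholesky factorization~\cite[Section~7.2]{HorJoh13}, which is the Gram-Schmidt process in matrix form: every real positive definite matrix equals $LL^T$ for a unique lower triangular matrix $L$ with positive diagonal. Such triangular matrices are closed under products and inverses.

For $i\ne j$, define
\begin{equation*}
c_{ij}:=\frac{\Theta^*(i,i)\Theta^*(j,j)}{\Theta^*(i,i)\Theta^*(j,j)-\Theta^*(i,j)^2}.
\end{equation*}
The denominator is a principal minor of $\Theta^*$ and hence positive, so $c_{ij}>1$ on every true edge. The constant of Jog and Loh is the smallest of these values:
\begin{equation*}
c_{\Theta^*}:=\min\{c_{ij}: i<j,\ \Theta^*(i,j)\ne0\}.
\end{equation*}
Following~\cite{JogLoh15}, for $0<\alpha<h$ we let $\Omega_\infty(\alpha,h)$ be the class of positive definite matrices whose diagonal entries are at most $h$ and whose nonzero entries are at least $\alpha$ in absolute value.

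\section{Main results and consequences}
\label{SecMain}

We state the bound edge by edge. Inequality~\eqref{EqnMain} is Theorem~2 of~\cite{JogLoh15}.

\begin{theorem}
\label{ThmMain}
Let $\Theta^*\succ0$ and $i\neq j$. Every $\Theta\succ0$ with $\Theta(i,j)=0$ satisfies
\begin{equation}
\label{EqnEdge}
KL(q_{\Theta^*}\|q_\Theta)\ge\frac12\log c_{ij}.
\end{equation}
In particular, if $\Theta\succ0$ and $\supp(\Theta^*)\setminus\supp(\Theta)\neq\emptyset$, then
\begin{equation}
\label{EqnMain}
KL(q_{\Theta^*}\|q_\Theta)\ge\frac12\log c_{\Theta^*}.
\end{equation}
\end{theorem}

The proof considers $T=L^{-1}M$, where $L$ and $M$ are the Cholesky factors of $\Theta^*$ and $\Theta$. Each column of $T$ contributes at least $-\log\cos\varphi$ to the divergence, where $\varphi$ is the angle between that column and its own coordinate axis. The condition $\Theta(1,2)=0$ fixes the ratio $T(2,1)/T(1,1)$, and so holds the first column away from its axis.

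Reading off when the proof is tight gives the first half of the following corollary. The second half is Corollary~1 of~\cite{JogLoh15}.

\begin{corollary}
\label{CorSharp}
For each $\Theta^*\succ0$ and $i\ne j$, exactly one $\Theta\succ0$ with $\Theta(i,j)=0$ attains equality in~\eqref{EqnEdge}. If $\Theta^*\in\Omega_\infty(\alpha,h)$, then every $\Theta\succ0$ with $\supp(\Theta^*)\setminus\supp(\Theta)\neq\emptyset$ satisfies
\begin{equation}
\label{EqnClass}
KL(q_{\Theta^*}\|q_\Theta)\ge-\frac12\log\left(1-\frac{\alpha^2}{h^2}\right).
\end{equation}
\end{corollary}

\noindent\textbf{Remark:} Choosing an edge that minimizes $c_{ij}$ shows that~\eqref{EqnMain} is attained for every $\Theta^*$ whose graph has an edge.

\section{Extensions and counterexamples}
\label{SecExt}

The proof of Theorem~\ref{ThmMain} retains two entries of the first column of $T$. Retaining $d+1$ entries gives the Gaussian case of~\cite[Theorem~3]{JogLoh15}, with the bound written explicitly in terms of $\Theta^*$.

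\begin{theorem}
\label{ThmStar}
Let $\Theta^*\succ0$, let $1\le d<p$, and put $S=\{1,\dots,d+1\}$. Over all $\Theta\succ0$ with $\Theta(1,2)=\dots=\Theta(1,d+1)=0$, we have
\begin{equation*}
\min_\Theta KL(q_{\Theta^*}\|q_\Theta)=\frac12\log\Big(\Theta^*(1,1)\cdot(\Theta^*_S)^{-1}(1,1)\Big).
\end{equation*}
\end{theorem}

Jog and Loh showed by example that the cost of omitting $d$ edges can remain bounded as $d$ grows. Theorem~\ref{ThmStar} gives slightly more: assuming that $d$ edges are omitted does not improve the constant in~\eqref{EqnClass} at all. The matrices below extend a $3\times3$ example used for a different purpose by Misra et al.~\cite{MisEtal17}.

\begin{example}
Fix $d\ge1$ and $0<\alpha\le\beta<h$. With $\mathbf 1\in\mathbb R^d$ denoting the all-ones vector, let
\begin{equation*}
\Theta^*=\begin{bmatrix}h&\alpha\mathbf 1^T\\ \alpha\mathbf 1&D\end{bmatrix},
\qquad D=(h-\beta)I+\beta\mathbf 1\mathbf 1^T.
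\end{equation*}
Here $D\succ0$ and $D\mathbf 1=\lambda\mathbf 1$, where $\lambda=h+(d-1)\beta\ge d\alpha$. The Schur complement of $D$ is $h-d\alpha^2/\lambda\ge h-\alpha>0$. Hence $\Theta^*\in\Omega_\infty(\alpha,h)$ and $\Theta^{*-1}(1,1)=(h-d\alpha^2/\lambda)^{-1}$. By Theorem~\ref{ThmStar}, the best candidate omitting all $d$ edges at node~$1$ has divergence
\begin{equation*}
-\frac12\log\left(1-\frac{d\alpha^2}{h\lambda}\right).
\end{equation*}
As $\beta\to h$, we have $\lambda\to dh$, and this value tends to the right-hand side of~\eqref{EqnClass}.
\end{example}

\noindent\textbf{Remark:} Theorems~1 and~3 of~\cite{JogLoh15} also cover non-Gaussian densities. We do not use them, but their original proof can be condensed with the same scalar inequality. Split the variables into blocks $(U,V,W)$, and suppose $q_2=q_2(u,w)q_2(v|w)$. Put $f=q_2(u,w)/q_1(u,w)$ and $g=q_2(v|w)/q_1(v|w)$. Then, almost surely under $q_1$,
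\begin{align*}
\log\frac{q_1}{q_2}-\log\frac{q_1(u,v|w)}{q_1(u|w)q_1(v|w)}
&=-\log f-\log g\\
&\ge2-f-g.
\end{align*}
Both $f$ and $g$ have mean at most $1$ under $q_1$. Thus $KL(q_1\|q_2)\ge I(U;V|W)$, where the information is computed under $q_1$, and equality holds for $q_2=q_1(u,w)q_1(v|w)$.

\section{Discussion}
\label{SecDisc}

We have derived the sharp KL separation between Gaussian graphical models from two entries of a triangular matrix. The argument works because a zero in the first column of $\Theta$ is also a zero of its Cholesky factor, and so imposes a linear constraint on $T$. Zeros in later columns impose quadratic constraints in general. For this reason, our exact formula is limited to omitted edges that share a node. It would be interesting to know whether those quadratic constraints yield useful bounds for general patterns of omitted edges.

\appendices

\section{Proof of Theorem~\ref{ThmMain}}
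\label{AppMain}

Relabel the nodes so that $(i,j)=(1,2)$, and take Cholesky factorizations $\Theta^*=LL^T$ and $\Theta=MM^T$. Let $t_1,\dots,t_p$ be the columns of the lower triangular matrix $T=L^{-1}M$. Since $\Theta^{*-1}\Theta=L^{-T}(TT^T)L^T$, formula~\eqref{EqnKL} and $x-1\ge\log x$ give
\begin{align}
2KL(q_{\Theta^*}\|q_\Theta)
&=\sum_{k=1}^p\Big(\|t_k\|^2-1-\log T(k,k)^2\Big)\notag\\
&\ge\sum_{k=1}^p\log\frac{\|t_k\|^2}{T(k,k)^2}\label{EqnCols}\\
&\ge\log\left(1+\frac{T(2,1)^2}{T(1,1)^2}\right),\label{EqnTwo}
\end{align}
where the last step discards every off-diagonal entry of $T$ except $T(2,1)$.

The leading $2\times2$ blocks of $L$ and $\Theta^*$ have the form
\begin{equation*}
\begin{bmatrix}a&0\\ b&s\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}a^2&ab\\ ab&b^2+s^2\end{bmatrix},
\end{equation*}
so $c_{12}=1+b^2/s^2$. Since $0=\Theta(1,2)=M(1,1)M(2,1)$ and $M=LT$, we have
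\begin{equation}
\label{EqnLinear}
0=M(2,1)=b\,T(1,1)+s\,T(2,1).
\end{equation}
Thus $T(2,1)/T(1,1)=-b/s$, and~\eqref{EqnTwo} equals $\log c_{12}$. This proves~\eqref{EqnEdge}.

Finally, a pair in $\supp(\Theta^*)\setminus\supp(\Theta)$ is off-diagonal because $\Theta\succ0$. It therefore has $c_{ij}\ge c_{\Theta^*}$, which gives~\eqref{EqnMain}. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{CorSharp}}

In the notation of Appendix~\ref{AppMain}, the matrices $\Theta\succ0$ with $\Theta(1,2)=0$ correspond bijectively to the lower triangular matrices $T$ with positive diagonal that satisfy~\eqref{EqnLinear}. Equality holds in~\eqref{EqnCols} exactly when every column of $T$ has unit length. It holds in~\eqref{EqnTwo} exactly when all the discarded entries vanish. Precisely one $T$ meets these conditions, namely
\begin{equation*}
t_1=\frac{se_1-be_2}{\sqrt{b^2+s^2}},\qquad t_k=e_k\quad(k\ge2).
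\end{equation*}

If $\Theta^*\in\Omega_\infty(\alpha,h)$, then every true edge satisfies
\begin{equation*}
\frac1{c_{ij}}=1-\frac{\Theta^*(i,j)^2}{\Theta^*(i,i)\Theta^*(j,j)}\le1-\frac{\alpha^2}{h^2},
\end{equation*}
so~\eqref{EqnClass} follows from~\eqref{EqnMain}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{ThmStar}}

Define $L$, $M$, and $T$ as in Appendix~\ref{AppMain}, and let $u$ consist of the first $d+1$ entries of $t_1$. The first $d+1$ entries of the first column of $M=LT$ form the vector $L_Su$. Since $\Theta(1,k)=M(1,1)M(k,1)$, the constraints on $\Theta$ are equivalent to
\begin{equation*}
L_Su=L(1,1)\,T(1,1)\,e_1.
\end{equation*}
Keeping only the off-diagonal entries that belong to $u$ in~\eqref{EqnCols}, we obtain
\begin{align*}
2KL(q_{\Theta^*}\|q_\Theta)&\ge\log\frac{\|u\|^2}{T(1,1)^2}\\
&=\log\Big(L(1,1)^2\,\|L_S^{-1}e_1\|^2\Big)\\
&=\log\Big(\Theta^*(1,1)\cdot(\Theta^*_S)^{-1}(1,1)\Big),
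\end{align*}
where the last line uses $\Theta^*_S=L_SL_S^T$.

For equality, let $t_1$ be the vector $L_S^{-1}e_1/\|L_S^{-1}e_1\|$ padded with zeros, and let $t_k=e_k$ for $k\ge2$. This $T$ is lower triangular with positive diagonal, and it satisfies the constraint. Its columns have unit length and all the discarded entries vanish, so $\Theta=LTT^TL^T$ attains the bound. \hfill$\blacksquare$

\end{document}
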